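\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\g}{\,\vert\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rloc}{R^{\mathrm{loc}}}
\newcommand{\Ch}{\mathsf{T}}

\title{Complex Identifiability and the Regret of\\ Simulation-Based Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For normal or Poisson means, empirical Bayes approaches the oracle that knows the prior at a nearly parametric rate. We ask when the same is true of a scientific simulator. We first prove that simulation-based empirical Bayes, run with accurate posterior approximations, has minimax regret up to logarithms for every simulator that is analytic on a box of parameters. We then show that this regret depends on identifiability at \emph{complex} parameter values. If a globally analytic simulator fails to be identifiable there, the regret of every method decays more slowly than any power of the sample size, even for smooth priors. For rational simulators with Gaussian or Poisson noise, complex identifiability is necessary and sufficient for a nearly parametric rate. A generic polynomial simulator of degree at least three, with $d$ parameters, has that rate exactly when it has at least $2d+1$ outputs. For linear dynamics, every regular grid of observation times gives a subpolynomial rate, while almost every pair of times gives a nearly parametric one.
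\end{abstract}

\section{Introduction}

We study how quickly empirical Bayes can learn when the likelihood comes from a scientific model. Consider $n$ patients who clear a drug at unknown rates $z_1,\dots,z_n\in[1,2]$, drawn from an unknown population. For each patient we measure the concentration $e^{-z_it}$, with Gaussian noise, at a few fixed times $t$. We want to estimate each $z_i$ almost as well as an oracle that knows the population. The excess mean squared error is called the \emph{regret}.

Suppose we measure at $t=1,2,\dots,100$. We will see that the worst-case regret of every method decays more slowly than any power of $n$. Suppose instead that we measure only at $t=1$ and $t=\sqrt2$. Then the regret can be made $n^{-1+o(1)}$. Both designs identify the population distribution. The difference is that the first cannot distinguish the rate $z$ from the complex number $z+2\pi\mathrm{i}$.

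The question comes from \citet{Shen2026}, who introduced \emph{simulation-based empirical Bayes} (SBEB). Their algorithm fits a posterior to simulated data, averages it over the observed units to get a new prior, and repeats. Their experiments compare its mean squared error with that of a true-prior oracle. Their theory treats infinitely many units, and its rate for the prior needs an inverse data-processing inequality. It leaves open how close SBEB, or any other method, can come to the oracle with $n$ units.

Classical theory is encouraging. For bounded normal and Poisson means, the regret is $1/n$ up to logarithms \citep{JiangZhang2009,PolyanskiyWu2021}. But those results rest on the formulas of Tweedie and Robbins, which express the posterior mean through the marginal density. A simulator comes with no such formula.

We make three contributions. First, we show that SBEB needs no formula. For every analytic simulator, and for all bounded targets at once, it is minimax up to logarithms (Theorem~\ref{thm:opt}).

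Second, we find an obstruction to fast rates. For a globally analytic simulator, a polynomial rate forces identifiability among complex measures on complex parameter values (Theorem~\ref{thm:nec}). For rational simulators it is the only obstruction, and the regret obeys a dichotomy (Theorem~\ref{thm:dich}). This gives a sharp threshold at $2d+1$ outputs (Theorem~\ref{thm:threshold}).

Third, we show that the obstruction can be removed by design. In linear dynamical systems, incommensurate observation times restore a nearly parametric rate (Theorem~\ref{thm:times}), although the parameter is not an entire function of the mean output.

\section{Empirical Bayes regret for simulators}

This section defines the regret, the class of simulators, and the algorithm.

\subsection{Regret}

Let $Z\subset\R^d$ be a compact box with nonempty interior. A simulator has densities $p(x\g z)$, $z\in Z$, with respect to a $\sigma$-finite measure $\mu$. The pairs $(z_i,x_i)$, $i\le n$, are independent, with $z_i\sim\pi$ and $x_i\sim p(\cdot\g z_i)$. A \emph{target} is a bounded measurable function $h:Z\to\R$, such as a coordinate of $z$. For a measure $\nu$, write
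\[
K\nu(x)=\int p(x\g z)\,\nu(\dd z),\qquad f_\pi=K\pi,\qquad m_\pi=\frac{K(h\pi)}{f_\pi}.
\]
The oracle estimates $h(z_i)$ by the posterior mean $m_\pi(x_i)$. The excess mean squared error of estimates $\delta_i(x_{1:n})$, and its minimax value, are
\[
\Reg(\delta;\pi)=\frac1n\sum_{i=1}^n\E\big(\delta_i-m_\pi(x_i)\big)^2,
\qquad
R_n(h)=\inf_\delta\sup_\pi\Reg(\delta;\pi).
\]
The supremum is over all priors on $Z$. The infimum includes methods that know the likelihood.

Our lower bounds do not need irregular priors. Fix any prior $\pi^\circ$ with a smooth positive density on $Z$, any integer $r\ge0$, and any positive radius. Let $\Rloc_n(h)\le R_n(h)$ be the minimax regret over priors whose densities lie within that radius of the density of $\pi^\circ$ in the $C^r$ norm.

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line. They may depend on the simulator, the target, the initial prior and this neighborhood, but not on $n$ or the true prior.

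\subsection{Analytic simulators}

\begin{definition}[Analytic simulator]
A simulator is \emph{analytic} if $z\mapsto p(\cdot\g z)$ extends to a holomorphic map from an open set $\Omega\subset\C^d$ containing $Z$ into $L^1(\mu)$. It is \emph{globally analytic} if we can take $\Omega=\{Q\ne0\}$ for an entire function $Q$. This includes $\Omega=\C^d$.
\end{definition}

The main examples pass a \emph{mean map} $G:Z\to\R^D$ through Gaussian or Poisson noise:
\begin{equation}\label{eq:noise}
x\sim\mathcal N(G(z),I_D),
\qquad\text{or}\qquad
x\sim\textstyle\bigotimes_{j=1}^D\mathrm{Poisson}(G_j(z)).
\end{equation}
A noise scale can be absorbed into $G$ in the first case, and we assume $G\ge0$ on $Z$ in the second. In both cases the density is an entire $L^1$-valued function of $\theta=G(z)$, with norm at most $Ce^{C|\theta|^2}$. So the simulator is analytic wherever $G$ is holomorphic. The same holds for a mean $G(z,u)$ with internal randomness $u$, if $G$ is bounded uniformly in $u$ on compact subsets of $\Omega$. The likelihood is then usually intractable.

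\subsection{The SBEB algorithm}

SBEB starts from a prior $\pi_0$. In round $t$ it simulates pairs under $\pi_t$, fits a conditional distribution $q_t(\cdot\,;x)$ on $Z$, and sets
\[
\pi_{t+1}=\frac1n\sum_{i=1}^nq_t(\cdot\,;x_i).
\]
After round $T$ it reports $\hat\delta_i=\int h(z)\,q_T(\dd z;x_i)$. It uses the same observations in every round. We call the fits \emph{accurate} if, under every true prior, with probability $1-O(1/n)$,
\begin{equation}\label{eq:acc}
q_t(\cdot\,;x_i)\ \ge\ e^{-1/(nT)}\,\pi_t(\cdot\g x_i)\qquad\text{for all }i\le n,\ t\le T.
\end{equation}
Exact posteriors are accurate. The condition can also be met from simulations alone.

\begin{proposition}[Finite simulation]\label{prop:sim}
Suppose the noise is Gaussian, $G$ is analytic, $\pi_0$ is uniform and $T=n$. A smoothed conditional histogram, fitted to $n^C$ simulated pairs per round, is accurate.
\end{proposition}

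\section{Rates of approach to the oracle}

We first show that SBEB attains the best possible rate, whatever it is. We then ask what that rate is. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Optimality of SBEB]\label{thm:opt}
Suppose the simulator is analytic and $\pi_0$ has a density bounded away from zero on $Z$. Run SBEB for $T\ge n$ rounds with accurate fits. Then, for every target $h$,
\[
\sup_\pi\Reg(\hat\delta;\pi)\ \le\ C(\log n)^{3d+1}\Big(R_n(h)+\frac1n\Big).
\]
\end{theorem}

The theorem needs no identifiability, sample splitting or early stopping. The true prior may be singular.

\medskip\noindent\textbf{Remark.}
The geometric rate of \citet{Shen2026} assumes that the KL divergence between two priors is at most a constant times that between their marginals. No analytic simulator satisfies this, even locally. To see why, multiply the uniform prior by $1+\varepsilon\sin(kz_1)$, normalize, and let $k\to\infty$. The divergence between the marginals vanishes, while that between the priors does not.

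\medskip
Identifiability of the prior says that $K(\pi-\pi')=0$ implies $\pi=\pi'$. Rates depend on a stronger property, which allows complex weights and parameter values far from $Z$.

\begin{definition}[Complex identifiability]
Let the simulator be globally analytic on $\Omega$, and let the target $h$ extend holomorphically to $\Omega$. We call $h$ \emph{complex-identifiable} if, for every compactly supported complex measure $\lambda$ on $\Omega$,
\[
K\lambda=0\quad\Longrightarrow\quad\int h\,\dd\lambda=0.
\]
\end{definition}

Two kinds of failure are easy to check. An \emph{alias} is a pair $a,b\in\Omega$ with $p(\cdot\g a)=p(\cdot\g b)$ and $h(a)\ne h(b)$; take $\lambda$ to be the difference of the two point masses. A \emph{flat direction} is a vector $v$ at a point $a\in\Omega$ with $\partial_vp(\cdot\g a)=0$ and $\partial_vh(a)\ne0$; take $\lambda$ from Cauchy's formula for the derivative.

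\begin{theorem}[Necessity]\label{thm:nec}
Let the simulator be globally analytic on $\Omega$, and let $h$ be holomorphic on $\Omega$. If $h$ is not complex-identifiable, then
\[
\Rloc_n(h)=n^{-o(1)}.
\]
\end{theorem}

Thus one alias, anywhere in $\Omega$, rules out every polynomial rate. Shrinking the box does not help. Neither does any finite amount of smoothness of the prior.

For rational mean maps the converse holds, and there are no intermediate rates. We say that $G$ \emph{embeds} $Z$ if it is injective on $Z$ and its derivative has rank $d$ there.

\begin{theorem}[Dichotomy]\label{thm:dich}
Consider either model in \eqref{eq:noise}. Let $G$ and $h$ be rational functions with a common denominator $Q$ that has no zero in $Z$, and let $\Omega=\{Q\neq0\}$. The following are equivalent:
\begin{enumerate}
\item[(a)] $h=P\circ G$ for a polynomial $P$;
\item[(b)] $h$ is complex-identifiable;
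\item[(c)] $R_n(h)\le n^{-\gamma}$ for some $\gamma>0$ and infinitely many $n$.
\end{enumerate}
If they hold, then
\begin{equation}\label{eq:fast}
R_n(h)\le\frac{C(\log n)^{3d+1+\deg P}}{n}.
\end{equation}
If they fail, then
\begin{equation}\label{eq:slow}
\Rloc_n(h)\ge\exp\Big(-\frac{C\log n}{\log\log n}\Big).
\end{equation}
The form of \eqref{eq:slow} is sharp: if $G$ embeds $Z$, then $R_n(h)\le\exp(-c\log n/\log\log n)$.
\end{theorem}

Under (a), finitely many applications of Tweedie's or Robbins's formula give $m_\pi$ in terms of $f_\pi$. Theorem~\ref{thm:dich} says that a rational simulator has no other route to a polynomial rate.

For example, let $h(z)=z$. The map $G(z)=(z^2,\,z+z^4)$ has the fast rate, because $z=G_2-G_1^2$. The map $G(z)=z+\varepsilon z^3$ has the slow rate for every $\varepsilon>0$. Its derivative is at least one on the whole real line, but $0$ and $\mathrm{i}/\sqrt\varepsilon$ form an alias. The next result says which case is typical.

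\begin{theorem}[The $2d+1$ threshold]\label{thm:threshold}
Fix a degree of at least three. For Lebesgue-almost every polynomial mean map $G:\R^d\to\R^D$ of that degree, the following holds in model \eqref{eq:noise}. If $D\ge2d+1$, every coordinate of $z$ has the fast rate \eqref{eq:fast}. If $D\le2d$, every coordinate obeys the lower bound \eqref{eq:slow}.
\end{theorem}

For every $D\ge d$, a nonempty open set of these maps embeds $Z$. So $d$ outputs can be enough for the regret to vanish, while a polynomial rate typically takes $2d+1$.

\section{Related work}

\paragraph{Posterior averaging.} With exact posteriors, SBEB is the EM algorithm for a mixing distribution \citep{Laird1978}. Our bound on its log likelihood is the argument of \citet{CsiszarTusnady1984} with an error term. The population iteration is studied by \citet{Chae2017}, \citet{Hosseintabar2025}, \citet{Shen2026} and \citet{HoangKoch2026}. Those analyses concern the fitted prior or marginal, rather than minimax regret. \citet{Vashistha2026} give denoising rates for a simulation-based deconvolution method.

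\paragraph{Empirical Bayes regret.} Nearly parametric rates for normal and Poisson means appear in \citet{JiangZhang2009}, \citet{SahaGuntuboyina2020}, \citet{PolyanskiyWu2021} and \citet{ChenWu2026}. Our Lemma~\ref{lem:mult} combines the recursion of Jiang and Zhang with the weight used by Chen and Wu.

The closest work is \citet{Kang2026}, on functions of a scalar normal or Poisson mean. They obtain sharp rates for polynomial targets and for the worst target in a H\"older class. They also give upper bounds for analytic targets, including one of the form $\exp(-c\log n/\log\log n)$. The two upper bounds in Theorem~\ref{thm:dich} extend theirs to curved mean maps, with cruder logarithms. What is new here is optimality for arbitrary analytic likelihoods, the complex obstruction and its converse, the threshold, and the role of observation times.

\paragraph{Moduli and duality.} Moduli of continuity and their duals are standard tools for linear functionals \citep{DonohoLiu1991,PolyanskiyWu2019}, as is moment matching \citep{Lepski1999}. Our Hellinger bound follows \citet{WongShen1995}. To control the estimates at the training points we use barycentric spanners \citep{AwerbuchKleinberg2008}.

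\paragraph{Identifiability of dynamical models.} The number $2d+1$ comes from the dimension count of \citet{Whitney1936}. \citet{Sontag2002} showed that $2d+1$ generic experiments suffice to distinguish the distinguishable parameters of an analytic differential equation. Aliasing under regular sampling is also classical \citep{Phillips1973}. In that literature an alias matters because it might be the true parameter. Here it slows learning even though it is known to be impossible.

\section{Simulator studies}

We apply the theory to two groups of simulators with transcendental mean maps.

\subsection{Linear dynamics and observation times}

Let the parameter be an $\ell\times\ell$ matrix $A$, ranging over a box. We observe the solutions of $\dot y=Ay$ started from each basis vector, at positive times $t_1,\dots,t_L$, with Gaussian noise. The mean map is
\[
G(A)=\big(e^{t_1A},\dots,e^{t_LA}\big).
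\]
The case $\ell=1$ is the example in the introduction. A number $\tau$ is \emph{Diophantine} if there are $c>0$ and $\kappa\ge1$ with $|b\tau-a|\ge cb^{-\kappa}$ for all integers $a$ and $b\ge1$. Almost every real number is Diophantine, and so is every algebraic irrational.

\begin{theorem}[Observation times]\label{thm:times}
Let $h$ be any entry of $A$. If all the times are integer multiples of one number, then $\Rloc_n(h)=n^{-o(1)}$. If the ratio of two of the times is Diophantine, then
\[
R_n(h)\le\frac1n\exp\Big(\frac{C\log n}{\log\log n}\Big)=n^{-1+o(1)}.
\]
\end{theorem}

The mechanism differs from that of Theorem~\ref{thm:dich}. For $\ell=1$, the map $G$ is bounded on the imaginary axis, so $A$ is not an entire function of $G(A)$. Instead, products of the outputs at times $1$ and $\tau$ give the trajectory at all times $a+b\tau$ with integers $a,b\ge0$. These times become dense enough to extrapolate the trajectory back to $t=0$ and differentiate it.

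\subsection{The benchmark simulators}

Four benchmarks of \citet{Shen2026} add noise to a mean map. We take the noise to be Gaussian and restrict the parameters to a box, positive in the predator--prey model. All four are then analytic, so Theorem~\ref{thm:opt} applies.

We can classify three of them. The linear model has $G(z)=Az$. The oscillator records, at finitely many times, the solution of $\ddot y=-\omega^2y-\gamma\dot y$ with $y(0)=1$ and $\dot y(0)=0$. The nonlinear static model has
\[
G(z)=(\sin z_1+0.3z_2,\ \ \cos z_2+0.2z_3,\ \ \tanh z_3+0.1z_1,\ \ z_1z_2,\ \ z_2z_3).
\]

\begin{corollary}\label{cor:bench}
In the linear model with $A$ of full column rank, every parameter has the fast rate \eqref{eq:fast}. In the nonlinear static model, and in the oscillator with any observation times, every parameter has $\Rloc_n=n^{-o(1)}$.
\end{corollary}

\section{Discussion}

SBEB extracts nearly all that $n$ units can offer, but how much they offer depends on the simulator. Among rational simulators it depends on an algebraic property that can be checked before collecting data. Adding outputs or moving observation times can change the rate from subpolynomial to nearly parametric. Goodness of fit does not reveal which case holds: the proof of Theorem~\ref{thm:opt} shows that the fitted marginal converges at a nearly parametric rate in both.

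The results have limits. They are asymptotic and worst-case over a neighborhood of priors. A distant alias may matter only for very large $n$, so we do not claim to explain the errors that \citet{Shen2026} report at $n=500$. Condition \eqref{eq:acc} is strong, and a diagonal Gaussian inference network will generally not satisfy it. The lower bounds apply to all methods regardless.

Two questions remain open. We have no general converse to Theorem~\ref{thm:nec} for transcendental simulators. We also have not classified nonlinear differential equations, such as the predator--prey model, whose solutions may branch at complex parameter values.

\appendix
\section{Proofs}\label{app:proofs}

We rescale the target so that $|h|\le1$. We write $\|\nu\|$ for the total variation norm, $\|\cdot\|_1$ for the $L^1(\mu)$ norm, $\|\cdot\|_Z$ for the supremum over $Z$, and $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2\dd\mu$.

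Let $\Ch_\alpha$ be the product Chebyshev polynomials of the box $Z$, so that $\|\Ch_\alpha\|_Z\le1$. For an analytic simulator, Cauchy's estimates on a product of Bernstein ellipses give
\begin{equation}\label{eq:cheb}
p(x\g z)=\sum_\alpha a_\alpha(x)\Ch_\alpha(z),\qquad\|a_\alpha\|_1\le Ce^{-c|\alpha|}.
\end{equation}
We use this version of the density. Set $S=\sum_\alpha|a_\alpha|$ and $S_k=\sum_{|\alpha|>k}|a_\alpha|$. Then $\|S\|_1\le C$ and $\|S_k\|_1\le Ce^{-ck}$.

For a prior $\pi$ and a signed measure $\nu$, let $\chi_\pi(\nu)=\int(K\nu)^2/f_\pi\,\dd\mu$. Its square root is a seminorm in $\nu$, and $\chi_\pi(\nu)\le1$ if $|\nu|\le\pi$. Call the pair $(\pi,\nu)$ \emph{admissible} if $\nu(Z)=0$, $|\nu|\le\pi/2$ and $\chi_\pi(\nu)\le1/n$. Define the modulus
\[
W_n=\sup\{\chi_\pi(h\nu):(\pi,\nu)\text{ admissible}\}.
\]
For priors $\pi$ and $\pi'=\pi+\nu$ we will use the identity
\begin{equation}\label{eq:id}
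f_\pi\,(m_{\pi'}-m_\pi)=K(h\nu)-m_{\pi'}K\nu.
\end{equation}

\begin{lemma}\label{lem:two}
For every admissible pair and every estimator $\delta$,
\[
\chi_\pi(h\nu)\le128\max\{\Reg(\delta;\pi),\Reg(\delta;\pi+\nu)\}+2/n.
\]
In particular, $W_n\le128R_n(h)+2/n$.
\end{lemma}

\begin{proof}
Let $\pi'=\pi+\nu$, $f=f_\pi$ and $f'=f_{\pi'}$. Then $f'\ge f/2$ and $H^2(f,f')\le1/n$. The $(n-1)$-fold products of $f$ and $f'$ have Hellinger affinity at least $(1-\frac1{2n})^{n-1}\ge\frac12$. By Le Cam's inequality, their minimum has integral at least $\frac18$. Also $(\delta_i-m_\pi)^2+(\delta_i-m_{\pi'})^2\ge\frac12(m_{\pi'}-m_\pi)^2$. Hence
\[
\Reg(\delta;\pi)+\Reg(\delta;\pi')\ge\frac1{32}\int(m_{\pi'}-m_\pi)^2f\,\dd\mu.
\]
By \eqref{eq:id}, $\chi_\pi(h\nu)$ is at most twice this integral plus $2/n$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:opt}}

By Lemma~\ref{lem:two}, it suffices to prove
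\begin{equation}\label{eq:upper}
\sup_\pi\Reg(\hat\delta;\pi)\le C(\log n)^{3d+1}(W_n+1/n).
\end{equation}
Since exact posteriors are accurate, this will also bound $R_n(h)$.

Fix the true prior $\pi$. Choose $k\le C\log n$ with $\|S_k\|_1\le n^{-3}$, and let $N\le C(\log n)^d$ be the number of indices with $|\alpha|\le k$. Put $\eta=1/(nT)$ and $\cL(\pi')=\frac1n\sum_i\log f_{\pi'}(x_i)$.

\paragraph{Step 1: SBEB reaches a high likelihood.}
Divide $Z$ into $n^{3d}$ congruent boxes, and spread the mass of $\pi$ uniformly within each. The resulting prior $\rho$ has $\dd\rho/\dd\pi_0\le Cn^{3d}$ and $\|f_\rho-f_\pi\|_1\le Cn^{-3}$. So we may compute the probability of an event about $x_{1:n}$ under $f_\rho$, at a cost of $Cn^{-2}$. By Markov's inequality, with probability $1-O(n^{-2})$ we have $0<S(x_i)\le n^3f_\rho(x_i)$ for all $i$. Assume this and \eqref{eq:acc}.

Define
\[
g(z)=\frac1n\sum_i\frac{p(x_i\g z)}{f_\rho(x_i)},\qquad
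g_t(z)=\frac1n\sum_i\frac{p(x_i\g z)}{f_{\pi_t}(x_i)},\qquad
\bar\rho=g\rho.
\]
Then $\bar\rho$ is a probability measure and $g\le n^3$, so $\mathrm{KL}(\bar\rho\,\|\,\pi_0)\le C\log n$. The weights $w_i(z)=p(x_i\g z)/(nf_\rho(x_i)g(z))$ sum to one, and $\int w_i\,\dd\bar\rho=1/n$. Since $g_t/g=\sum_iw_if_\rho(x_i)/f_{\pi_t}(x_i)$, Jensen's inequality gives
\[
\int\log g_t\,\dd\bar\rho\ \ge\ \mathrm{KL}(\bar\rho\,\|\,\rho)+\cL(\rho)-\cL(\pi_t)\ \ge\ \cL(\rho)-\cL(\pi_t).
\]
Condition \eqref{eq:acc} implies $\pi_{t+1}\ge e^{-\eta}g_t\pi_t$, and so $\int\prod_{t<T}g_t\,\dd\pi_0\le e^{T\eta}$. The Donsker--Varadhan inequality now gives
\[
\sum_{t<T}\big(\cL(\rho)-\cL(\pi_t)\big)\le C\log n+T\eta.
\]
The exact EM step $\pi_t\mapsto g_t\pi_t$ does not decrease $\cL$, so $\cL(\pi_{t+1})\ge\cL(\pi_t)-\eta$. Using $T\ge n$, we obtain a constant $C_1$ such that
\begin{equation}\label{eq:lik}
n\big(\cL(\rho)-\cL(\pi_T)\big)\le\frac nT\,C\log n+2nT\eta\le C_1\log n.
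\end{equation}

\paragraph{Step 2: a high likelihood implies an accurate marginal.}
For a prior $\pi'$, round each moment $\int\Ch_\alpha\,\dd\pi'$, $|\alpha|\le k$, to the nearest multiple $c_\alpha$ of $n^{-3}$. The function $u=\sum_{|\alpha|\le k}c_\alpha a_\alpha+n^{-3}S+S_k$ satisfies $u\ge f_{\pi'}$ and $\|u-f_{\pi'}\|_1\le Cn^{-3}$. There are at most $(2n^3+1)^N$ such functions.

If $H^2(f_{\pi'},f_\rho)>\varepsilon$, then $\int\sqrt{uf_\rho}\,\dd\mu\le1-\varepsilon/2+Cn^{-3/2}$. Markov's inequality, applied to the square root of the product, gives
\[
\Pr{}_{f_\rho}\Big(\prod_i\frac{u(x_i)}{f_\rho(x_i)}\ge n^{-C_1}\Big)\le Cn^{C_1/2}e^{-n\varepsilon/2}.
\]
Take a union bound, and use \eqref{eq:lik} and $H^2(f_\rho,f_\pi)\le Cn^{-3}$. With probability $1-O(1/n)$, the prior $\pi_T$ lies in the deterministic set
\[
\mathcal B=\{\pi':H^2(f_{\pi'},f_\pi)\le\varepsilon_n\},\qquad\varepsilon_n=C(\log n)^{d+1}/n\ge1/n.
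\]

\paragraph{Step 3: one prior in $\mathcal B$.}
Write $f=f_\pi$, and for a signed measure $\nu$ define
\[
\Delta_\nu=\min\big\{1,\ (|K(h\nu)|+|K\nu|)/f\big\}.
\]
Let $\pi'\in\mathcal B$, $\nu=\pi'-\pi$ and $f'=f_{\pi'}$. By \eqref{eq:id}, $|m_{\pi'}-m_\pi|\le2\Delta_\nu$. The midpoint $\bar\pi=(\pi+\pi')/2$ satisfies $|\nu|\le2\bar\pi$ and $\chi_{\bar\pi}(\nu)\le4\varepsilon_n$. So $(\bar\pi,\ \nu/\sqrt{16n\varepsilon_n})$ is admissible, and $\chi_{\bar\pi}(h\nu)\le16n\varepsilon_nW_n$.

Where $f'\le4f$ we have $f_{\bar\pi}\le5f/2$. Elsewhere, $f\le(\sqrt{f'}-\sqrt f)^2$. Therefore
\begin{equation}\label{eq:one}
\int\Delta_\nu^2f\,\dd\mu\le5\chi_{\bar\pi}(h\nu)+5\chi_{\bar\pi}(\nu)+\varepsilon_n\le Cn\varepsilon_n(W_n+1/n).
\end{equation}

\paragraph{Step 4: all priors in $\mathcal B$ at once.}
The prior $\pi_T$ depends on $x_i$, so we need an envelope. Let
\[
\Phi(\nu)=\Big(\int\Ch_\alpha\,\dd\nu,\ \int h\Ch_\alpha\,\dd\nu\Big)_{|\alpha|\le k}\in\R^{2N}.
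\]
The set $\Phi(\mathcal B-\pi)$ is bounded. Choose from it a basis $\Phi(\nu_1),\dots,\Phi(\nu_J)$ of its span whose absolute determinant is at least half the supremum over such bases. Here $J\le2N$. By Cramer's rule, every $\nu\in\mathcal B-\pi$ has $\Phi(\nu)=\sum_jc_j\Phi(\nu_j)$ with $|c_j|\le2$.

The remainder $\tilde\nu=\nu-\sum_jc_j\nu_j$ has $\Phi(\tilde\nu)=0$ and $\|\tilde\nu\|\le2+4J$. By \eqref{eq:cheb}, both $|K\tilde\nu|$ and $|K(h\tilde\nu)|$ are at most $(2+4J)S_k$. Hence
\[
\Delta_\nu\le\bar\Delta:=2\sum_{j=1}^J\Delta_{\nu_j}+\min\{1,(4+8J)S_k/f\}
\qquad\text{for all }\nu\in\mathcal B-\pi.
\]
By \eqref{eq:one} and $\min\{1,y\}^2\le y$,
\[
\int\bar\Delta^2f\,\dd\mu\le CN^2n\varepsilon_n(W_n+1/n)+CNn^{-3}.
\]
Finally, \eqref{eq:acc} gives $|\hat\delta_i-m_{\pi_T}(x_i)|\le2\eta$. Thus $|\hat\delta_i-m_\pi(x_i)|\le2\bar\Delta(x_i)+2\eta$ with probability $1-O(1/n)$, and this error never exceeds $2$. Squaring and taking expectations proves \eqref{eq:upper}.\qed

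\subsection*{Proof of Proposition~\ref{prop:sim}}

Partition $Z$ and $\R^D$ into congruent cells with sides of order $n^{-4}$. The histogram estimate, given $x$, assigns to each $z$-cell its frequency among the simulated pairs whose output lies in the cell of $x$. It is uniform within cells, and uniform on $Z$ if there are no such pairs. Let $q_t$ mix this estimate with the uniform distribution, giving the latter weight $n^{-3}$. Then every $\pi_t$ has a density that is constant on cells and at least $cn^{-3}$.

With probability $1-O(1/n)$, all observations lie in a ball of radius $C\sqrt{\log n}$. Consider the product cells whose $x$-part meets this ball. On each of them, $p(x\g z)\ge n^{-C}$ and $\log p(x\g z)$ varies by at most $n^{-3}$. So each has probability at least $n^{-C}$ in every round.

Apply Chernoff's bound conditionally on the data and the earlier rounds. With a large enough power of $n$ simulations per round, all these cell counts are within a factor $1\pm n^{-3}$ of their means in all rounds, with probability $1-O(1/n)$. On this event, $q_t(\cdot\,;x_i)\ge e^{-Cn^{-3}}\pi_t(\cdot\g x_i)$, which implies \eqref{eq:acc}.\qed

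\subsection*{Proof of Theorem~\ref{thm:nec}}

We show that a small regret yields a nearly unbiased estimator of $h$ on $Z$. We then show that this estimator is nearly unbiased on all of $\Omega$. Taking the supremum over real signed measures on $Z$, define
\[
U_n=\sup\Big\{\int h\,\dd\nu:\ \|\nu\|\le1,\ \|K\nu\|_1\le1/n\Big\}\le1.
\]

\begin{lemma}\label{lem:loc}
If the simulator and the target are analytic, then $U_n^2\le(\log n)^C(\Rloc_n(h)+1/n)$.
\end{lemma}

\begin{proof}
Take $\nu$ as in the definition of $U_n$. Let $\sigma$ be the uniform distribution on $Z$, with orthonormal Legendre polynomials $L_\alpha$. Let $\nu_k$ have $\sigma$-density $\sum_{|\alpha|\le k}(\int L_\alpha\,\dd\nu)L_\alpha$. It has the same moments as $\nu$ up to degree $k$. By Markov's inequality for polynomials, its density has $C^r$ norm at most $k^C$.

Apply \eqref{eq:cheb}, and the same expansion for $h$, with $k=\lceil C\log n\rceil$. This gives $\|K(\nu_k-\nu)\|_1\le1/n$ and $|\int h\,\dd(\nu_k-\nu)|\le1/n$. Also $|\nu(Z)|\le\|K\nu\|_1\le1/n$. So $\nu'=\nu_k-\nu(Z)\sigma$ has total mass zero, $\|K\nu'\|_1\le3/n$ and $|\int h\,\dd(\nu'-\nu)|\le2/n$.

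Take $t=(\log n)^{-C}$ with $C$ so large that $|t\nu'|\le\pi^\circ/2$ and $\pi^\circ+t\nu'$ lies in the given neighborhood. Then $\chi_{\pi^\circ}(t\nu')\le\frac12\|K(t\nu')\|_1\le1/n$, so $(\pi^\circ,t\nu')$ is admissible. By Cauchy--Schwarz, $\chi_{\pi^\circ}(th\nu')\ge t^2(\int h\,\dd\nu')^2$. Lemma~\ref{lem:two} completes the proof.
\end{proof}

Suppose that $\Rloc_n(h)\le n^{-\gamma}$ along a sequence of $n$, for some $\gamma>0$. We must show that $h$ is complex-identifiable. By Lemma~\ref{lem:loc}, $U_n\le n^{-s}$ along this sequence, for some $s>0$.

By homogeneity, $|\int h\,\dd\nu|\le U_n(\|\nu\|+n\|K\nu\|_1)$ for every signed measure $\nu$ on $Z$. The Hahn--Banach theorem extends the functional $(\nu,K\nu)\mapsto\int h\,\dd\nu$, with the same bound, to all pairs of a measure and an $L^1$ function. On the second factor, the extension is given by a function $\psi_n$ with $|\psi_n|\le nU_n\le n$. Taking $\nu$ to be a point mass shows that
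\[
b_n(z)=h(z)-\int\psi_n(x)\,p(x\g z)\,\mu(\dd x)
\]
satisfies $\|b_n\|_Z\le U_n\le n^{-s}$. Moreover $b_n$ is holomorphic on $\Omega$ and is $O(n)$ on each compact subset.

We use four standard facts \citep[Chapters 2 and 4]{Klimek1991}. Let $u_n$ be plurisubharmonic and locally uniformly bounded above on a connected open set, where we allow the constant $-\infty$. Let $u^*$ be the upper semicontinuous regularization of $\limsup u_n$.
\begin{enumerate}
\item[(i)] The function $u^*$ is plurisubharmonic, and it equals $\limsup u_n$ outside a pluripolar set.
\item[(ii)] A box in $\R^d$ is not pluripolar in $\C^d$.
\item[(iii)] A plurisubharmonic function that is bounded above on $\{Q\ne0\}$, with $Q$ entire and not identically zero, extends to $\C^d$ and is constant.
\item[(iv)] (Hartogs' lemma.) If $\limsup u_n\le a$ everywhere, then $\limsup_n\sup_Eu_n\le a$ for each compact set $E$.
\end{enumerate}
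Apply them to $u_n=\log|b_n|/\log n$ on the connected set $\Omega$. We have $u^*\le1$, so $u^*$ is constant by (iii). Since $u_n\le-s$ on $Z$, facts (i) and (ii) show that the constant is at most $-s$. By (iv), $b_n\to0$ uniformly on compact subsets of $\Omega$.

If $\lambda$ has compact support in $\Omega$ and $K\lambda=0$, then $\int h\,\dd\lambda=\int b_n\,\dd\lambda\to0$. So $h$ is complex-identifiable.\qed

\subsection*{Proof of Theorem~\ref{thm:dich}}

We need an analytic lemma for the upper bounds and an algebraic lemma for the lower bound.

\begin{lemma}\label{lem:mult}
In either model of \eqref{eq:noise}, with $G$ bounded, every real polynomial $P(\theta)=\sum_\alpha P_\alpha\theta^\alpha$ satisfies
\[
W_n^{1/2}\le\|h-P\circ G\|_Z+n^{-1/2}\sum_\alpha|P_\alpha|(C\log n)^{|\alpha|/2},
\]
where $C$ does not depend on $P$.
\end{lemma}

\begin{proof}
Write $\theta=G(z)$, and take $M\ge1$ with $|\theta|\le M$ on $Z$. Write $\chi=\chi_\pi$ and $f=f_\pi$. We claim that, whenever $|\nu|\le\pi$,
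\begin{equation}\label{eq:mult}
\chi(\theta_j\nu)\le C\chi(\nu)\log\frac e{\chi(\nu)}.
\end{equation}
If $\chi(\nu)=0$, the formulas below show that $\chi(\theta_j\nu)=0$. So assume $\chi(\nu)>0$.

\emph{Gaussian noise.} Let $\varphi$ be the standard normal density and $\partial=\partial/\partial x_j$. Put $w=\varphi^2/f=e^{-V}$ and $g_r=K(\theta_j^r\nu)/\varphi$. Then $g_{r+1}=\partial g_r$ and $\partial^2V=1+\mathrm{Var}_\pi(\theta_j\g x)\le2M^2$. In $L^2(w)$ we have $A_r:=\|g_r\|^2=\chi(\theta_j^r\nu)\le M^{2r}$.

The functions $g_r$ grow at most exponentially and $w$ has Gaussian tails, so we may integrate by parts. The adjoint $\partial^*g=-\partial g+g\,\partial V$ satisfies $\|\partial^*g\|^2=\|\partial g\|^2+\langle g,g\,\partial^2V\rangle$. Hence
\[
A_r^2=\langle g_{r-1},\partial^*g_r\rangle^2\le A_{r-1}(A_{r+1}+2M^2A_r).
\]
So the ratios $B_r=A_r/A_{r-1}$ satisfy $B_{r+1}\ge B_r-2M^2$ as long as $A_r>0$. Let $J$ be the least integer greater than $\log(1/A_0)$. If $B_1\ge(2J+e)M^2$, then $B_1,\dots,B_J\ge eM^2$. This gives $A_J\ge A_0e^JM^{2J}>M^{2J}$, a contradiction. Thus $B_1<(2J+e)M^2$, which proves \eqref{eq:mult}.

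\emph{Poisson noise.} Let $x^+$ be $x$ with its $j$th coordinate increased by one. Robbins's formula gives $K(\theta_j\nu)(x)=(x_j+1)K\nu(x^+)$ and $(x_j+1)f(x^+)\le Mf(x)$. Since $|K\nu|\le f$, for every $J>0$,
\[
\chi(\theta_j\nu)\le M\sum_xx_j\frac{(K\nu(x))^2}{f(x)}
\le MJ\chi(\nu)+M\sum_{x:\,x_j>J}x_jf(x)
\le MJ\chi(\nu)+Ce^{-J}.
\]
Taking $J=\log(e/\chi(\nu))$ proves \eqref{eq:mult}.

Now let $(\pi,\nu)$ be admissible. If $0<y\le\min\{1,\varepsilon\}$ and $\varepsilon\ge1/n$, then $y\log(e/y)\le\varepsilon\log(en)$. Applying \eqref{eq:mult} inductively to the measures $(\theta/M)^\alpha\nu$ therefore gives $\chi(\theta^\alpha\nu)\le(C\log n)^{|\alpha|}/n$. The lemma follows from the triangle inequality for $\chi^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $G$, $h$ and $\Omega$ be as in Theorem~\ref{thm:dich}. Suppose that $P_k\circ G\to h$ uniformly on compact subsets of $\Omega$, for some complex polynomials $P_k$. Then $h=P\circ G$ for a real polynomial $P$.
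\end{lemma}

\begin{proof}
Let $Y\subset\C^D$ be the closure of $G(\Omega)$. By Chevalley's theorem, $G(\Omega)$ is constructible. Its Euclidean and Zariski closures therefore agree, and $Y$ is an irreducible variety. Let $s$ be its dimension. If $s=0$, then $h$ is constant, so assume $s\ge1$.

We first show that $P_k$ converges on all of $Y$, including the points that $G$ misses. By generic smoothness, there is a nonempty Zariski-open set $U\subset G(\Omega)$ of smooth points of $Y$ over which $G$ is a submersion. Since $G$ has local sections over $U$, each compact subset of $U$ is covered by the image of a compact subset of $\Omega$. So $P_k$ converges uniformly on compact subsets of $U$.

Noether normalization gives a finite, hence proper, surjection $\phi:Y\to\C^s$. Choose a nonzero polynomial $b$ such that $\phi$ is an unbranched covering over $\{b\ne0\}$ and $\phi^{-1}\{b\ne0\}\subset U$. After a linear change of the coordinates $y=(y',y_s)$, we may take $b$ monic in $y_s$. Given $R$, we can then choose $R'>R$ so that $b$ has no zero on
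\[
\Sigma=\{|y'|\le R,\ |y_s|=R'\}.
\]
For a polynomial $P$ and a fixed $y'$, the function $y_s\mapsto\max_{\phi^{-1}(y)}|P|$ is locally bounded. It is subharmonic away from the finitely many zeros of $b$, so it obeys the maximum principle there. Since $\phi^{-1}\{b\ne0\}$ is dense in $Y$,
\[
\sup_{\phi^{-1}\{|y|<R\}}|P|\ \le\ \sup_{\phi^{-1}(\Sigma)}|P|.
\]
The set $\phi^{-1}(\Sigma)$ is a compact subset of $U$. Taking $P=P_k-P_{k'}$ shows that $P_k$ converges locally uniformly on $Y$. The limit $F$ satisfies $F\circ G=h$.

A locally uniform limit of holomorphic functions on a reduced analytic space is holomorphic \citep[Chapter V]{GunningRossi1965}. So $F$ is holomorphic on $Y$, including at its singular points. The graph of $F$ is the closure of the constructible set $(G,h)(\Omega)$, so it is algebraic. A holomorphic map between complex algebraic varieties whose graph is algebraic is regular \citep[Proposition 8]{Serre1956}. Hence $F$ is the restriction of a polynomial. Since $G$ and $h$ are real on $Z$, we may replace its coefficients by their real parts.
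\end{proof}

\paragraph{The equivalence.}
If (a) holds, then Lemma~\ref{lem:mult} and \eqref{eq:upper} give \eqref{eq:fast}, and hence (c). Theorem~\ref{thm:nec} shows that (c) implies (b).

Suppose that (a) fails. By Lemma~\ref{lem:alg}, $h$ lies outside the closure of $\{P\circ G\}$ in the continuous functions on $\Omega$, with the topology of compact convergence. The Hahn--Banach theorem gives a compactly supported complex measure $\lambda$ with
\begin{equation}\label{eq:lambda}
\int h\,\dd\lambda=1,\qquad\int P\circ G\,\dd\lambda=0\quad\text{for all polynomials }P.
\end{equation}
The Taylor series of the noise density in $\theta$ converges in $L^1(\mu)$, uniformly on compact sets. So $K\lambda=0$, and (b) fails.

\paragraph{The lower bound.}
Let $\lambda$ satisfy \eqref{eq:lambda}, and let $\deg P\le k$ with $k\ge1$. Then $Q^{k}(h-P\circ G)$ is a polynomial of degree at most $Ck$. By Bernstein's growth inequality, applied in each variable, its supremum on the support of $\lambda$ is at most $C^k$ times its supremum on $Z$. On both sets, $|Q|$ is bounded above and away from zero. Therefore
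\[
1=\int(h-P\circ G)\,\dd\lambda\le C^k\|h-P\circ G\|_Z.
\]
By duality, there is a real measure $\nu$ on $Z$ with $\|\nu\|\le1$ and $\int h\,\dd\nu\ge C^{-k}$ that annihilates all such $P\circ G$.

The noise density has $L^1$ norm at most $Ce^{C|\theta|^2}$ for complex $\theta$. By Cauchy's estimate at radius $\sqrt k$, its Taylor remainder after degree $k$ has norm at most $(C/\sqrt k)^k$ on $G(Z)$. Hence $\|K\nu\|_1\le(C/\sqrt k)^k$. This is at most $1/n$ when $k=\lceil3\log n/\log\log n\rceil$. For this $k$ we get $U_n\ge C^{-k}$, and Lemma~\ref{lem:loc} gives \eqref{eq:slow}.

\paragraph{The matching upper bound.}
If $G$ embeds $Z$, it embeds a real neighborhood of $Z$ as an analytic submanifold. Using the nearest-point projection onto this submanifold, we can write $h=F\circ G$ on $Z$, with $F$ holomorphic near $G(Z)$.

Compact subsets of $\R^D$ are polynomially convex. So Oka's extension theorem \citep[Section 2.7]{Hormander1990} gives polynomials $Q_1,\dots,Q_J$ with $|Q_j|<1$ on $G(Z)$, and a function $\tilde F$ holomorphic near the closed unit polydisc, such that $F=\tilde F(Q_1,\dots,Q_J)$ on $G(Z)$.

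Truncate the Taylor series of $\tilde F$ at degree $k$, and take real parts. The result is a polynomial $P$ with $\deg P\le Ck$, $\sum_\alpha|P_\alpha|\le C^k$ and $\|h-P\circ G\|_Z\le Ce^{-ck}$. Let $k$ be a small enough multiple of $\log n/\log\log n$. Then Lemma~\ref{lem:mult} gives $W_n^{1/2}\le Ce^{-ck}+n^{-1/4}$, and \eqref{eq:upper} completes the proof.\qed

\subsection*{Proof of Theorem~\ref{thm:threshold}}

We work in the space of complex coefficients of $G$. A proper algebraic subset of this space meets the real coefficients in a null set. So it suffices to prove that condition (a) holds, or fails, outside a proper algebraic subset.

Suppose that $D\ge2d+1$. Consider three defects:
\begin{itemize}
\item $G(a)=G(b)$ for some $a\ne b$;
\item $\partial_vG(a)=0$ for some point $a$ and direction $v$;
\item the top-degree homogeneous parts of $G_1,\dots,G_D$ all vanish in some direction $v$.
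\end{itemize}
For fixed witnesses, each defect imposes $D$ independent linear conditions on the coefficients. The witnesses range over varieties of dimensions $2d$, $2d-1$ and $d-1$, all less than $D$. So the defective maps lie in a proper algebraic subset.

Take $G$ outside this subset. By the Nullstellensatz, its top-degree parts generate an ideal that contains all monomials of high degree. By induction on the degree, $\C[z]$ is a finite module over $\C[G]$. Thus $G$ is a finite injective morphism whose derivative is everywhere injective. Such a morphism is an isomorphism onto its closed image \citep[Theorem 14.9]{Harris1992}. So every coordinate of $z$ is a polynomial in $G$.

Now suppose that $D\le2d$. Let $G^0$ consist of the first $D$ of the $2d$ polynomials
\[
z_1(1-z_1)^2,\qquad z_1^2(1-z_1),\qquad z_j(1-z_1),\qquad z_jz_1\qquad(2\le j\le d).
\]
All of them vanish at $a=0$ and at $b=(1,0,\dots,0)$. At this pair, the components of $G^0(a)-G^0(b)$ have differentials taken from the list $\dd a_1,\ \dd b_1,\ \dd a_j,\ -\dd b_j$. These are linearly independent. By the implicit function theorem, every $G$ near $G^0$ has a pair with $G(a)=G(b)$ and $a_1\ne b_1$.

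The set of maps with such a pair is constructible and has nonempty interior. Its complement therefore lies in a proper algebraic subset. For a map with such a pair, $z_1$ is not a polynomial in $G$. By symmetry, the same argument applies to each coordinate. Theorem~\ref{thm:dich} now gives both claims.\qed

\subsection*{Proof of Theorem~\ref{thm:times}}

Suppose that all the times are integer multiples of $t_0$. Let $E$ be the idempotent matrix whose entries all equal $1/\ell$. Then $A=0$ and $A=(2\pi\mathrm{i}/t_0)E$ have the same image under $G$ and differ in every entry. Theorem~\ref{thm:nec} gives the first claim.

For the second claim, rescale so that two of the times are $1$ and a Diophantine number $\tau>0$. We construct a polynomial to use in Lemma~\ref{lem:mult}. Let $k$ be a large integer.

\paragraph{The times $a+b\tau$ are dense in $[2k,3k]$.}
Put $B=\lfloor k/\tau\rfloor$. Dirichlet's theorem gives coprime integers $a_0$ and $1\le b_0\le B$ with $|b_0\tau-a_0|\le1/B$. The Diophantine condition forces $b_0\ge ck^{1/\kappa}$. For $0\le b<b_0$, the number $b\tau$ is within $1/b_0$ of $ba_0/b_0$. Modulo one, these fractions run through all multiples of $1/b_0$. Since $b\tau\le k$, every point of $[2k,3k]$ is within $2/b_0$ of some $a+b\tau$ with integers $0\le a,b\le Ck$.

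Let $N=\lfloor k^{1+1/(2\kappa)}\rfloor$, so that $2/b_0\le k/(4N)$. For $j=1,\dots,N$, choose such a time $s_j$ within $k/(4N)$ of $2k+jk/N$. Then $0<s_j\le4k$ and $|s_i-s_j|\ge|i-j|k/(2N)$.

\paragraph{Extrapolation to time zero.}
Let $\Lambda_j$ be the Lagrange basis polynomials for these nodes. Their derivatives satisfy
\[
|\Lambda_j'(0)|\le\frac{N(4k)^{N-2}}{(k/2N)^{N-1}(j-1)!\,(N-j)!}\le\frac{N(16N)^{N-1}}{(N-1)!}\le C^N.
\]
For large $k$ we have $N\ge8k$. For $|s|\le1$, Hermite's remainder formula gives
\[
e^{sA}-\sum_j\Lambda_j(s)e^{s_jA}
=\frac1{2\pi\mathrm{i}}\oint_{|\zeta|=N}\Big(\prod_j\frac{s-s_j}{\zeta-s_j}\Big)\frac{e^{\zeta A}}{\zeta-s}\,\dd\zeta.
\]
The right side has norm at most $2e^{CN}(10k/N)^N$, uniformly over $A\in Z$. Cauchy's estimate for the derivative at $s=0$ yields
\[
\Big\|A-\sum_j\Lambda_j'(0)e^{s_jA}\Big\|\le(Ck/N)^N\le e^{-cN\log N}.
\]

\paragraph{The regret.}
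Each entry of $e^{s_jA}=(e^A)^a(e^{\tau A})^b$ is a polynomial in $G(A)$ of degree at most $Ck$, and its absolute coefficients sum to at most $C^k$. By Lemma~\ref{lem:mult},
\[
W_n^{1/2}\le Ce^{-cN\log N}+n^{-1/2}\,C^N(C\log n)^{Ck}.
\]
Choose the least $k$ for which the first term is at most $n^{-1/2}$. Then $N\le C\log n/\log\log n$ and $k\le(\log n)^{1-c}$. So $W_n\le n^{-1}\exp(C\log n/\log\log n)$, and \eqref{eq:upper} completes the proof.\qed

\subsection*{Proof of Corollary~\ref{cor:bench}}

In the linear model, $z$ is a linear function of $G(z)$, so Theorem~\ref{thm:dich} applies.

The oscillator's mean map is entire in $(\omega,\gamma)$. The points $(1,0)$ and $(-1,0)$ form an alias for $\omega$. The points $(0,0)$ and $(0,1)$ both give $y\equiv1$, so they form an alias for $\gamma$. Theorem~\ref{thm:nec} applies to both parameters.

The nonlinear static model is globally analytic on $\{\cosh z_3\ne0\}$. In the direction $v=(z_1,-z_2,z_3)$,
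\[
\partial_vG(z)=\Big(z_1\cos z_1-0.3z_2,\ \ z_2\sin z_2+0.2z_3,\ \ \frac{z_3}{\cosh^2z_3}+0.1z_1,\ \ 0,\ \ 0\Big).
\]
Set $z_2=\frac{10}3z_1\cos z_1$ and $z_3=-5z_2\sin z_2$, so that the first two components vanish. At $z_1=10^{-3}$ we have $|z_3|<6\cdot10^{-5}$, and the third component is positive. At $z_1=10^{-2}$ we have $-6\cdot10^{-3}<z_3<-5\cdot10^{-3}$, and it is negative. So it vanishes at some point in between. All coordinates of $v$ are nonzero at that point, so $v$ is a flat direction for each parameter. Theorem~\ref{thm:nec} applies again.\qed

\end{document}
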